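\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Gradient Descent with Small Initialization Solves Unregularized
Matrix Completion with Sample Complexity Linear in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

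\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a positive semidefinite matrix
$X^\star\in\R^{d\times d}$ of rank $r$ from randomly observed entries by
vanilla gradient descent (GD) on a factor $U\in\R^{d\times r'}$, for any
search rank $r\le r'\le d$. Let $\mu$ be the incoherence and $\kappa$ the
condition number of $X^\star$. Ma and Fattahi (2024) proved that GD with a
small initial point succeeds with $\widetilde O(\kappa^6\mu^4r^9d)$
observations, and suggested that $r^9$ could be lowered to $r^2$. We prove
that $O(\kappa^4\mu r d\log^4(d/\epsilon))$ observations suffice for relative
accuracy $\epsilon$. Up to logarithmic factors, this is optimal in $d$, $r$
and $\mu$. To our knowledge, a linear dependence on $r$ was not known for
vanilla GD even with known rank and a spectral initial point.

The result holds for every initial direction that is aligned with $X^\star$
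and independent of the sample. It also holds for Gaussian initialization once
$r'\ge 2r+O(\log d)$. The final error is quadratic in the initialization
scale. When $r'=r$, GD with an aligned initial direction converges to
$X^\star$ exactly from $O(\kappa^4\mu rd\log^4d)$ observations. The proof
expands the whole trajectory as a power series in the sampling noise and
studies the dynamics in a norm on such series.
\end{abstract}

\section{Introduction}

In symmetric matrix completion, one observes a random subset of the entries of
a positive semidefinite (PSD) matrix $X^\star\in\R^{d\times d}$ of rank $r$ and
must infer the others. A standard method writes the unknown matrix as
$UU^\top$ and solves
\begin{equation}\tag{MC}\label{MC}
 \min_{U\in\R^{d\times r'}} f(U)=\frac1{4p}
 \bigl\|\cP_\Omega(UU^\top-X^\star)\bigr\|_\fro^2 .
\end{equation}
The set $\Omega$ contains the observed positions, $p$ is the sampling rate,
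and $\cP_\Omega$ sets all other entries to zero. The problem is
\emph{exactly parameterized} if $r'=r$ and \emph{over-parameterized} if
$r'>r$. We study vanilla gradient descent (GD) on \ref{MC}. It uses the same
observations at every step and has no penalty, projection or trimming.

The first guarantees for this algorithm were local. With known rank and a
spectral initial point, \citet{mwcc} proved convergence from
$\widetilde O(dr^3)$ observations. \citet{cll} obtained $\widetilde O(dr^2)$
for the rectangular problem. For small initial points, \citet{kc} treated
$r'=r=1$, and \citet{mf} treated all $r'\ge r$ with $\widetilde O(dr^9)$
observations. The latter paper names $\widetilde O(dr^2)$ as the target for a
sharper analysis.

A rank-$r$ matrix has only $O(dr)$ degrees of freedom, and other algorithms do
reach this scale. They include nuclear norm minimization \citep{chen,yan} and
Riemannian methods with known rank and a multiscale initialization
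\citep{cly}. This leads to the following question.
\begin{quote}
\emph{Can vanilla GD, started near the origin and without knowledge of the
rank, complete a matrix from $\widetilde O(dr)$ observations?}
\end{quote}

\subsection{Summary of Contributions}

We show that it can. Table~\ref{tab} compares the guarantees.
\begin{itemize}
\item[-] \textbf{Linear dependence on rank and incoherence.} For every
$r\le r'\le d$, GD from a small aligned initial point reaches relative
accuracy $\epsilon$ with $O(\kappa^4\mu rd\log^4(d/\epsilon))$ observations.
The final error scales as $\alpha^2$ in the initialization scale $\alpha$,
while the bound of \citet{mf} scales as $\alpha$.

\item[-] \textbf{Random initialization with small search rank.} The same
sample size suffices for a Gaussian initial point with
$r'\ge2r+O(\log d)$ columns. The earlier Gaussian guarantee for general $r$
required $r'\ge d/2$.

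\item[-] \textbf{Exact recovery for known rank.} If $r'=r$ and the initial
direction is aligned, then $O(\kappa^4\mu rd\log^4d)$ observations give linear
convergence to $X^\star$.

\item[-] \textbf{A norm in which the sampling noise is uniformly small.} We
define a submultiplicative norm on power series in the sampling noise. In this
norm, entrywise multiplication by the noise shrinks every product of two
factors, however the factors depend on the sample. This replaces leave-one-out
analysis.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Result}&\textbf{Sample complexity}&\textbf{Initial point}&
\textbf{Search rank}\\ \hline\hline
\citet{mwcc}&$\mu^3r^3d\log^3d$ \ ($\kappa=O(1)$)&spectral&$r'=r$\\ \hline
\citet{cll}&$\kappa^{14}\mu^2r^2d\log d$&spectral&$r'=r$\\ \hline
\citet{kc}&$d\log^{22}d$ \ ($\mu=O(1)$)&small, Gaussian&$r'=r=1$\\ \hline
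\citet{mf}&$\kappa^6\mu^4r^9d\log^6(1/\alpha)\log^2d$&small, aligned&
$r'\ge r$\\ \hline\hline
Theorem~\ref{thm:main}&$\kappa^4\mu rd\log^4(1/\alpha)$&small, aligned&
$r'\ge r$\\ \hline
Theorem~\ref{thm:random}&$\kappa^4\mu rd\log^4(1/\alpha)$&small, Gaussian&
$r'\ge2r+O(\log d)$\\ \hline
Theorem~\ref{thm:exact}&$\kappa^4\mu rd\log^4d$&small, aligned&$r'=r$\\ \hline
\end{tabular}
\caption{Guarantees for GD without incoherence regularization. Here
$\|X^\star\|=1$ and $\alpha$ is at most an inverse polynomial in $d$.}
\label{tab}
\end{table}

\paragraph{Notations.}
We write $\|\cdot\|$, $\|\cdot\|_\fro$ and $\|\cdot\|_{\rm nuc}$ for the
spectral, Frobenius and nuclear norms, and $\|\cdot\|_{2,\infty}$ for the
largest Euclidean norm of a row. The $j$-th largest singular value is
$\sigma_j(\cdot)$, the entrywise product is $\circ$, the standard basis
vectors are $e_i$, and $[n]=\{1,\dots,n\}$. We put
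$\dist(F,F')=\min_O\|FO-F'\|_\fro$, where $O$ ranges over orthogonal matrices.
The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and
$\widetilde O(\cdot)$ also hides logarithms. We assume $d\ge3$.

\section{Problem Setup and Main Results}

Let $X^\star=V^\star\Sigma^\star V^{\star\top}$, where
$V^\star\in\R^{d\times r}$ has orthonormal columns and $\Sigma^\star$ is
diagonal with entries $\sigma_1^\star\ge\dots\ge\sigma_r^\star>0$. Put
$\kappa=\sigma_1^\star/\sigma_r^\star$. Define the symmetric matrices
\[
 W_{ij}=\frac{\mathbf 1\{(i,j)\in\Omega\}+\mathbf 1\{(j,i)\in\Omega\}}{2p},
 \qquad H_{ij}=W_{ij}-1 .
\]
With step-size $\eta$, GD on \ref{MC} reads
\begin{equation}\tag{GD}\label{GD}
 U_{t+1}=\cG(U_t),\qquad
 \cG(U)=U+\eta\bigl(W\circ(X^\star-UU^\top)\bigr)U,\qquad U_0=\alpha Z .
\end{equation}
The next two conditions, and $r\le r'\le d$, are assumed throughout.

\begin{condition}[Incoherence]
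$\|V^\star\|_{2,\infty}\le\sqrt{\mu r/d}$ for some $\mu\ge1$.
\end{condition}

\begin{condition}[Random sampling]
The events $\{(i,j)\in\Omega\}$, $(i,j)\in[d]^2$, are independent and have
probability $p$. The set $\Omega$ is independent of $Z$.
\end{condition}

We measure the quality of the initial direction as \citet{mf} do, but we keep
the constant explicit.

\begin{condition}[Alignment]\label{cond:align}
For $c_0\in(0,1]$, the matrix $Z$ is $c_0$-aligned if
$\sigma_r(V^{\star\top}Z)\ge c_0$.
\end{condition}

Below, $c>0$ is a small and $C$ a large universal constant. We put
\[
 \tau=\kappa\log(\sigma_1^\star/\alpha^2),
\]
and we fix any step-size $\eta$ and any integer $T$ with
\begin{equation}\label{eq:step}
 e^{-\tau}\le\eta\sigma_1^\star\le c\,c_0\,\tau^{-3/2},
 \qquad 25\tau\le\eta\sigma_1^\star T\le50\tau .
\end{equation}

\begin{theorem}[Over-parameterized \ref{MC}]\label{thm:main}
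Let $Z$ be a fixed $c_0$-aligned matrix with $\|Z\|\le1$, and let
$0<\alpha\le\sqrt{\sigma_1^\star/d}$. Assume \eqref{eq:step} and
\[
 p\ge\frac{C\tau^4}{c_0^2}
 \Bigl(\frac{\mu r}{d}+\frac{\tau\alpha^2}{\sigma_1^\star}\Bigr).
\]
Then, with probability at least $1-d^{-3}$,
\[
 \|U_TU_T^\top-X^\star\|_\fro
 \lesssim\Bigl(\frac{\sqrt r\,\tau^4}{c_0^2\,p}+\sqrt d\Bigr)\alpha^2
 \lesssim d\alpha^2 .
\]
\end{theorem}

In the following remarks, $c_0$ is a constant and $\sigma_1^\star=1$.

\paragraph{Sample complexity.}
For accuracy $\epsilon\le1$, take $\alpha^2$ of order $\epsilon/d^2$. The term
$\tau\alpha^2$ is then negligible, and
$d^2p\gtrsim\kappa^4\mu rd\log^4(d/\epsilon)$ suffices. The factor $\mu rd$
cannot be improved, by the block example of \citet{ct}. Indeed, let $X^\star$
consist of $r$ constant diagonal blocks of size $d/(\mu r)\ge2$. Changing the
sign of one coordinate in a block gives another PSD matrix with the same
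parameters. The two matrices agree on $\Omega$ with probability at least
$1-2pd/(\mu r)$.

\paragraph{Computational complexity.}
The largest step-size in \eqref{eq:step} gives $T=O(\tau^{5/2})$, which does
not depend on $r$, $r'$, $\mu$ or $p$. The step-size of \citet{mf} leads to an
iteration bound of order at least $\tau^4\mu r^{7/2}\log d$.

\paragraph{Relation to the earlier guarantee.}
\citet{mf} assume $pd\gtrsim\tau^6\mu^4r^9\log^2d$, $\alpha\le d^{-1/2}$ and
$\eta$ of order $\mu r/\sqrt{pd}$. They obtain the error
$O(\kappa r\sqrt{\mu/p}\,\alpha)$. Their assumptions on $p$, $\alpha$ and
$\eta$ imply ours. They also give
$\tau^4\alpha/\sqrt p\lesssim\tau\alpha\sqrt d/\log d\le\kappa$, so our error
bound is at most a constant times theirs. Theorem~\ref{thm:main} therefore
contains their over-parameterized theorem for every $Z$ that is independent of
$\Omega$. They also allow a spectral direction computed from $\Omega$ itself,
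and we do not cover that choice.

\medskip
A Gaussian matrix scaled to unit spectral norm has alignment
$O(\sqrt{r'/d})$, so Theorem~\ref{thm:main} is weak for it when $r'\ll d$. The
next theorem removes this loss.

\begin{theorem}[Random initialization]\label{thm:random}
Let $Z$ have independent $N(0,1/r')$ entries, let
$0<\alpha\le\sqrt{\sigma_1^\star}\,d^{-3}$, and let $c_0\in(0,1]$. Assume
\eqref{eq:step} and $p\ge Cc_0^{-2}\tau^4\mu r/d$. Then, with probability at
least $1-d^{-3}-\Prob(Z\text{ is not $c_0$-aligned})$,
\[
 \|U_TU_T^\top-X^\star\|_\fro\lesssim d^5\alpha^2 .
\]
\end{theorem}

When the rank is known, the sampling rate need not depend on the accuracy.

\begin{theorem}[Exactly parameterized \ref{MC}]\label{thm:exact}
Let $r'=r$ and $\alpha=\sqrt{\sigma_1^\star}\,d^{-4}$, and let $Z$ be as in
Theorem~\ref{thm:main} or Theorem~\ref{thm:random}. Assume \eqref{eq:step} and
$p\ge Cc_0^{-2}\kappa^4\mu r\log^4(d)/d$. Then, with probability at least
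$1-4d^{-3}-\Prob(Z\text{ is not $c_0$-aligned})$,
\[
 \|U_tU_t^\top-X^\star\|_\fro\le
 \sigma_1^\star\bigl(1-\eta\sigma_r^\star/8\bigr)^{t-T}
 \qquad\text{for all }t\ge T .
\]
\end{theorem}

\begin{lemma}[Alignment of common initializations]\label{lem:init}
\leavevmode
\begin{itemize}
\item \textbf{Orthogonal.} An orthogonal $d\times d$ matrix is $1$-aligned.
\item \textbf{Gaussian.} Let $Z$ be as in Theorem~\ref{thm:random}. If
$r'\ge2r$, then $Z$ is $\frac18$-aligned with probability at least
$1-e^{-r'/72}$. If $r\le r'<2r$ and $\delta_0\in(0,1)$, then $Z$ is
$\frac{\delta_0}{2r}$-aligned with probability $1-O(\delta_0)$.
\item \textbf{Spectral.} Let $p$ satisfy the assumption of
Theorem~\ref{thm:main} with $c_0=\frac12$, and let $W'$ be an independent copy
of $W$. The matrix of the top $r$ orthonormal eigenvectors of
$W'\circ X^\star$ is $\frac12$-aligned with probability at least $1-d^{-3}$.
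\end{itemize}
\end{lemma}

In particular, a Gaussian start needs $\widetilde O(\kappa^4\mu rd)$
observations if $r'\ge2r+216\log d$. For $r'=r$, it succeeds with probability
$0.99$ from $\widetilde O(\kappa^4\mu r^3d)$ observations.

\section{Proof Outline}

Let $\sigma_1^\star=1$, $Y_t=U_tU_t^\top$ and $\Delta_t=X^\star-Y_t$. The
update \ref{GD} differs from the fully observed update by the noise
$H\circ\Delta_t$. The usual way to handle the dependence between $H$ and $U_t$
is the uniform bound
$\|H\circ UU^\top\|\lesssim\sqrt{d/p}\,\|U\|_{2,\infty}^2$. Even for
incoherent iterates, this bound is small only if $p\gg\mu^2r^2/d$. A linear
dependence on $r$ therefore calls for more information about the iterates than
their row norms. We use their algebraic form as polynomials in $H$.

\subsection{A Norm on Power Series in the Noise}

Expanding \ref{GD} produces terms that are built from incoherent matrices by
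two operations: matrix multiplication and the map
$(F,F')\mapsto H\circ FF'^\top$. In each such term, the index pairs that carry
an entry of $H$ form a forest. We call these terms \emph{words}. Each
occurrence of $H$ in a word receives a weight $\varepsilon$, which is of order
$\sqrt{\tau\mu r/(pd)}$ at the smallest sampling rate we allow.

The norm $\tn F$ of a formal power series $F$ is the least total weight of an
expansion of $F$ in words. Appendix~\ref{app:prelim} gives the precise
definition. A series of the same type as $U_t$ is called a \emph{factor}. By
construction,
\[
 \tn{FF'}\le\tn F\,\tn{F'},\qquad
 \tn{H\circ FF'^\top}\le\varepsilon\,\tn F\,\tn{F'},
\]
where the second inequality holds for all factors $F,F'$. Our main
probabilistic result says that this formal norm controls the spectral norm.
Let $m=\lceil10^4\tau\rceil$, and let $F^{(k)}$ be the homogeneous part of $F$
of degree $k$. The three propositions below hold under the assumptions of
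Theorem~\ref{thm:main} or~\ref{thm:random}, with the conventions of
Appendix~\ref{app:prelim}.

\begin{proposition}[Concentration]\label{prop:conc}
Let $F$ be a fixed polynomial of degree at most $8m$ with $\tn F<\infty$. With
probability at least $1-e^{-m}$, its value satisfies
$\|F\|\le\sum_k2^{-k}\tn{F^{(k)}}$. If $F$ is a factor of degree at most $m$
and $l\in[d]$, then with probability at least $1-e^{-m}$,
\[
 \|F^\top\Diag(H_{l,\cdot})F\|\le\varepsilon\,\tn F^2 .
\]
\end{proposition}

The reason is as follows. In a moment of a word, each coincidence between two
entries of $H$ costs a factor $1/p$. Because these entries form a forest, each
coincidence forces at least one more identification of summation indices. Each
identification gains a factor $\mu r/d$. The expansion parameter is thus
$\mu r/(pd)$.

\subsection{Riccati Dynamic of the Series}

It remains to analyze GD in the norm $\tn\cdot$, where arguments based on
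singular values or positivity are not available. We write the recursion for
$Y_t$ as a discrete Riccati equation, which is solved by a linear recursion.
We then conjugate the linear recursion to its noiseless version. The
conjugating matrices differ from $I$ by an amount that is linear in the
elapsed time, and no gap between the nonzero eigenvalues of $X^\star$ is
needed.

\begin{proposition}[Bounded trajectory]\label{prop:bounded}
For each $0\le t\le T$ there is a $d\times r'$ factor $F_t$ with
$Y_t=F_tF_t^\top$ and $\tn{F_t}\le2$. One may take $F_0=U_0$.
\end{proposition}

\begin{proposition}[Final error]\label{prop:final}
We have $\tn{\Delta_T}\lesssim\beta^2$, where $\beta$ is the bound on
$\tn{U_0}$ defined in \eqref{eq:defs}.
\end{proposition}

\subsection{From the Series to the Iterates}

We do not claim that the series $F_t$ converges at the realized $H$. Instead,
we truncate it at degree $m$. By Proposition~\ref{prop:conc}, the truncations
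follow \ref{GD} up to rotations and an error of order $\sqrt d\,2^{-m/2}$ per
step. Over $T$ steps, GD amplifies errors by at most $e^{O(\tau)}$, and $m$ is
large enough to absorb this. This proves Theorems~\ref{thm:main}
and~\ref{thm:random}. For $r'=r$, the iterate $U_T$ is then within distance
$1/d$ of a solution, and a linearization proves Theorem~\ref{thm:exact}.

\section{Conclusion and Future Directions}

Vanilla GD with small initialization completes a PSD matrix from a number of
entries that is optimal in $d$, $r$ and $\mu$ up to logarithms. Several
questions remain. For $r'>r$, our sampling rate still depends on
$\log(1/\alpha)$, and we do not know whether this is necessary. The factor
$\kappa^4$ and the logarithmic factors are larger than those known for convex
and Riemannian methods. For Gaussian initialization with $r'=r$, our bound is
cubic in $r$. Finally, we have not treated rectangular matrices, noisy
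observations, or initial directions computed from $\Omega$ itself.

\begin{thebibliography}{99}\small
\bibitem[Benzaid and Lutz(1987)]{bl} Z.~Benzaid and D.~A. Lutz. Asymptotic
representation of solutions of perturbed systems of linear difference
equations. \emph{Stud. Appl. Math.}, 77, 1987.
\bibitem[Bodin and Macris(2023)]{bm} A.~Bodin and N.~Macris. Gradient flow on
extensive-rank positive semi-definite matrix denoising. arXiv:2303.09474, 2023.
\bibitem[Cai et~al.(2026)]{cly} J.-F. Cai, X.~Lu, and J.~You. Near-optimal
nonconvex matrix completion. arXiv:2609.17048, 2026.
\bibitem[Cand\`es and Recht(2009)]{cr} E.~J. Cand\`es and B.~Recht. Exact
matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9, 2009.
\bibitem[Cand\`es and Tao(2010)]{ct} E.~J. Cand\`es and T.~Tao. The power of
convex relaxation: Near-optimal matrix completion. \emph{IEEE Trans. Inf.
Theory}, 56, 2010.
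\bibitem[Chen et~al.(2020)]{cll} J.~Chen, D.~Liu, and X.~Li. Nonconvex
rectangular matrix completion via gradient descent without $\ell_{2,\infty}$
regularization. \emph{IEEE Trans. Inf. Theory}, 66, 2020.
\bibitem[Chen(2015)]{chen} Y.~Chen. Incoherence-optimal matrix completion.
\emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem[Davidson and Szarek(2001)]{ds} K.~R. Davidson and S.~J. Szarek. Local
operator theory, random matrices and Banach spaces. In \emph{Handbook of the
Geometry of Banach Spaces}, volume~1, 2001.
\bibitem[Edelman(1988)]{ed} A.~Edelman. Eigenvalues and condition numbers of
random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 9, 1988.
\bibitem[Ge et~al.(2016)]{glm} R.~Ge, J.~D. Lee, and T.~Ma. Matrix completion
has no spurious local minimum. In \emph{NeurIPS}, 2016.
\bibitem[Hariri(2026)]{hariri} E.~Hariri. Optimal matrix completion.
arXiv:2611.40571, 2026.
\bibitem[Kim and Chung(2023)]{kc} D.~Kim and H.~W. Chung. Rank-1 matrix
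completion with gradient descent and small random initialization. In
\emph{NeurIPS}, 2023.
\bibitem[Lempel et~al.(1967)]{lec} A.~Lempel, S.~Even, and I.~Cederbaum. An
algorithm for planarity testing of graphs. In \emph{Theory of Graphs (Rome,
1966)}, 1967.
\bibitem[Levinson(1948)]{lev} N.~Levinson. The asymptotic nature of solutions
of linear systems of differential equations. \emph{Duke Math. J.}, 15, 1948.
\bibitem[Li et~al.(2018)]{lmz} Y.~Li, T.~Ma, and H.~Zhang. Algorithmic
regularization in over-parameterized matrix sensing and neural networks with
quadratic activations. In \emph{COLT}, 2018.
\bibitem[Ma et~al.(2020)]{mwcc} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen. Implicit
regularization in nonconvex statistical estimation: Gradient descent converges
linearly for phase retrieval, matrix completion, and blind deconvolution.
\emph{Found. Comput. Math.}, 20, 2020.
\bibitem[Ma and Fattahi(2024)]{mf} J.~Ma and S.~Fattahi. Convergence of
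gradient descent with small initialization for unregularized matrix
completion. In \emph{COLT}, 2024. arXiv:2402.06756.
\bibitem[Mingo and Speicher(2012)]{ms} J.~A. Mingo and R.~Speicher. Sharp
bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 262,
2012.
\bibitem[Powers and St{\o}rmer(1970)]{ps} R.~T. Powers and E.~St{\o}rmer. Free
states of the canonical anticommutation relations. \emph{Comm. Math. Phys.},
16, 1970.
\bibitem[St\"oger and Soltanolkotabi(2021)]{ss} D.~St\"oger and
M.~Soltanolkotabi. Small random initialization is akin to spectral learning.
In \emph{NeurIPS}, 2021.
\bibitem[St\"oger and Zhu(2025)]{sz} D.~St\"oger and Y.~Zhu. Non-convex matrix
sensing: Breaking the quadratic rank barrier in the sample complexity. In
\emph{COLT}, 2025.
\bibitem[Sun and Luo(2016)]{sl} R.~Sun and Z.-Q. Luo. Guaranteed matrix
completion via non-convex factorization. \emph{IEEE Trans. Inf. Theory}, 62,
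2016.
\bibitem[Wind(2023)]{wind} J.~S. Wind. Implicit regularization makes
overparameterized asymmetric matrix sensing robust to perturbations.
arXiv:2309.01796, 2023.
\bibitem[Yan et~al.(2026)]{yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu,
X.~Hu, and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm
minimization. arXiv:2612.05894, 2026.
\end{thebibliography}

\appendix

\section{Related Work}

\paragraph{Nonconvex matrix completion.}
Early analyses of the factorized problem enforce incoherence explicitly
\citep{sl,glm}. The works in Table~\ref{tab} remove this step by leave-one-out
arguments. The closest to ours is \citet{mf}, whose setting and alignment
condition we adopt. \citet{cly} prove that Riemannian gradient descent needs
only $O(\mu rd\log d\log(d\kappa))$ observations. Their method takes the rank
as input, and its analysis uses independent subsamples during initialization.
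It does not apply to \ref{GD}.

\paragraph{Moment methods.}
\citet{ct} bound the terms of a Neumann series for a dual certificate by trace
moments, under strong incoherence. We take from them the choice of a moment
order inversely proportional to the degree. \citet{yan} use that choice to show
that $O(\mu rd\log d)$ observations suffice for nuclear norm minimization.
\citet[Lemma~9]{hariri} bounds the partition coefficients in the trace moments
of a particular sequence of polynomials in the sampling variables. That bound
has the same power of the incoherence as our \eqref{eq:Spi}. Our estimate
covers arbitrary forests of noise entries, which the nonlinear recursion
requires, and it allows coherent or Gaussian initial directions.
Lemma~\ref{lem:graph} is a version with row norms of the graph-sum bound of
\citet{ms}, and it uses their idea of ordering a graph from an input to an
output.

\paragraph{Small initialization and Riccati equations.}
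For matrix sensing, small initialization was analyzed under restricted
isometry by \citet{lmz} and \citet{ss}. \citet{sz} obtained a linear rank
dependence for Gaussian measurements and a spectral start. The closed-form
Riccati solution of the fully observed gradient flow is well known; see, for
example, \citet{bm}. \citet{wind} treats measurement and discretization errors
as a single perturbation, as we do. Lemma~\ref{lem:conj} adapts the
forward--backward construction of \citet{lev} and \citet{bl} to a finite
horizon.

\section{Preliminaries}\label{app:prelim}

\subsection{Outline of the Appendix}

This section fixes the parameters and defines the norm.
Appendix~\ref{app:dyn} proves Propositions~\ref{prop:bounded}
and~\ref{prop:final}, and Appendix~\ref{app:main} proves the theorems.
Appendix~\ref{app:conc} proves Proposition~\ref{prop:conc} and does not use
Appendices~\ref{app:dyn} and~\ref{app:main}. Appendix~\ref{app:init} proves
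Lemma~\ref{lem:init}. Appendix~\ref{app:aux} states the known results we use.

\subsection{Additional Notations}

We rescale so that $\sigma_1^\star=1$, drop the stars from $X,V,\Sigma$, and
put $P^\perp=I-VV^\top$. We treat two cases together.
\begin{itemize}
\item \emph{Case A} (Theorem~\ref{thm:main}). Put $\Gamma=Z$, a constant
matrix.
\item \emph{Case B} (Theorem~\ref{thm:random}). Write $Z=VZ_1+P^\perp\Gamma$,
where $Z_1=V^\top Z$ and $\Gamma\in\R^{d\times r'}$ are independent and have
independent $N(0,1/r')$ entries. We condition on $Z_1$ and regard it as a
constant with $\sigma_r(Z_1)\ge c_0$ and $\|Z_1\|\le\gamma$, where $\gamma$ is
defined next. By Lemma~\ref{lem:gauss}, the last inequality fails with
probability at most $e^{-m}$.
\end{itemize}
Let $\zeta>0$ be a small universal constant. Recall that
$m=\lceil10^4\tau\rceil$, and define
\begin{equation}\label{eq:defs}
 \gamma=60\sqrt m,\quad \nu=\frac{\zeta^2c_0^2p}{\tau^4},\quad
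 \varepsilon=\gamma\sqrt{\frac\nu p},\quad
 \beta=\begin{cases}\alpha/\sqrt\nu&\text{in Case A},\\
 3\gamma d^2\alpha&\text{in Case B}.\end{cases}
\end{equation}
We take $c=\zeta$, and then take $C$ large in terms of $\zeta$. Since $p\le1$,
the sampling assumption forces $d\ge C\tau^4/c_0^2$. So $d$ and
$\tau\ge\log d$ are as large as we need. The assumptions give
\begin{equation}\label{eq:par}
\begin{gathered}
 \frac1d\le\frac{\mu r}d\le\nu\le p,\qquad
 \eta+\varepsilon\lesssim\zeta c_0\tau^{-3/2},\qquad
 \alpha\le\beta\le\sqrt{\zeta/\tau},\\
 \kappa\le\tau\le d^{1/4},\qquad e^{-\tau}\le\alpha^2\le1/d\le c_0^2 .
\end{gathered}
\end{equation}
Here and in Appendix~\ref{app:dyn}, hidden constants do not depend on $\zeta$
or $C$.

\subsection{Words and Their Norm}

We regard the entries $H_{ij}=H_{ji}$ as commuting variables. In Case B, the
entries of $\Gamma$ are variables too. The iterates $U_t$ are polynomials in
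these variables. Call a constant matrix $L$ \emph{flat} if it has $d$ rows, at
most $r'$ columns, $\|L\|\le1$ and $\|L\|_{2,\infty}\le\sqrt\nu$. Call a
constant matrix a \emph{contraction} if it has at most $r'$ rows, at most $r'$
columns, and spectral norm at most $1$.

\begin{definition}[Word]
A word with $n\ge1$ \emph{sites} is a matrix polynomial
\begin{equation}\label{eq:word}
 w=\sum_{i_1,\dots,i_n\in[d]}\ \Bigl(\prod_{\{u,v\}\in\mathcal F}H_{i_ui_v}\Bigr)
 (L_1^\top e_{i_1}e_{i_1}^\top L_1')\cdots(L_n^\top e_{i_n}e_{i_n}^\top L_n'),
\end{equation}
where $\mathcal F$ is a forest on $[n]$. Its edges are called \emph{chords},
and an isolated site counts as a tree. The matrices $L_v$ and $L_v'$ are the
left and right \emph{legs} of site $v$. Each leg is declared to be of one of
four kinds.
\begin{enumerate}
\item A flat matrix.
\item An \emph{open} leg $I_d$. Only $L_1$ and $L_n'$ may be open.
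\item A \emph{cap} $\Gamma B$, where $B$ is a contraction. A tree carries at
most one cap, and a tree with a cap has no open leg. The cap must be the left
leg of the first site of its tree or the right leg of the last site of its
tree.
\item In Case B only, a \emph{damped} leg $d^{-2}\Gamma B$, where $B$ is a
contraction.
\end{enumerate}
A contraction is a word with no sites. Let $K$ be the number of chords. Let
$g$ be the number of caps and damped legs in Case B, and let $g=0$ in Case A.
The word has \emph{degree} $K+g$ and \emph{weight}
$\operatorname{wt}(w)=\varepsilon^K\gamma^g$.
\end{definition}

Each end of a word is either open or \emph{closed} (not open), so there are
four \emph{types}. An \emph{operator} has two open ends and a \emph{core} has
two closed ends. A \emph{factor} is open on the left and closed on the right.
The fourth type consists of transposed factors. In all formulas below, an
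index that refers to the coordinates of $\R^d$ is open and every other index
is closed. For example, $X$ is an operator, $V$ and $U_t$ are factors, and
$\Sigma$ is a core.

Let $F=\sum_{k\ge0}F^{(k)}$ be a matrix of formal power series, with a given
type. Define
\[
 \tn F=\sum_{k\ge0}\ \inf\Bigl\{\sum_j|a_j|\operatorname{wt}(w_j):
 F^{(k)}=\sum_ja_jw_j\Bigr\},
\]
where the infimum is over finite real combinations of words of that type and
of degree $k$. For an operator $\Delta$, also define
\[
 \tn\Delta_*=\inf\Bigl\{\sum_j\tn{F_j}\,\tn{F_j'}:
 \Delta=\sum_jF_jF_j'^\top\text{ with finitely many factors }F_j,F_j'\Bigr\}.
\]
At any numerical value of the variables, a word satisfies
$\|w\|\le(\sum_{ij}|H_{ij}|)^K\|\Gamma\|^g$. Indeed, after we fix the indices
at the ends of all chords, the rest of the sum is a product of matrices
$L_v^\top D_vL_v'$ with coordinate projections $D_v$. So $\tn\cdot$ is a norm
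on the finite-dimensional span of the words of each degree. The series of
finite norm, of a given size and type, therefore form a Banach space. In this
space, convergence implies convergence of every coefficient.

\subsection{Important Intermediate Lemmas}

\begin{lemma}[Calculus of the norm]\label{lem:calc}
\leavevmode
\begin{enumerate}
\item[(a)] $\tn{F^\top}=\tn F$. Also $\tn{FF'}\le\tn F\,\tn{F'}$ if the two
ends that meet are both open or both closed.
\item[(b)] $\tn\Delta\le\tn\Delta_*$ and
$\tn{H\circ\Delta}\le\varepsilon\tn\Delta_*$.
\item[(c)] $\tn{F^\top\Gamma}\le\gamma\tn F$ for every factor $F$, where
$F^\top\Gamma$ is a core.
\item[(d)] A constant core $B$ has $\tn B\le\|B\|$. Moreover $\tn I$, $\tn V$
and $\tn X_*$ are at most $1$, and $\tn{P^\perp}\le2$. For a real function
$\phi$ on $\{0\}\cup\operatorname{spec}(X)$, we have
$\tn{\phi(X)}\le3\max|\phi|$.
\end{enumerate}
\end{lemma}

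\begin{proof}
It suffices to check (a)--(c) on words.

Transposition reverses the order of the sites. A product at closed ends
concatenates two words or absorbs a contraction into a leg. A product at open
ends fuses the last site of one word with the first site of the other. This
joins two different trees, neither of which has a cap. In both cases the
result is a word, and the weights multiply. This proves (a).

If $w,w'$ are factors, then $H\circ ww'^\top$ arises from $ww'^\top$ by adding
a chord between the first and last sites. These sites lie in different trees
without caps, which proves (b).

For (c), the product $w^\top\Gamma$ replaces the only open leg of $w^\top$ by
a cap. This is the right leg of the last site, and its tree had no cap.

For (d), note that $V$ is flat and that
$\phi(X)=\phi(0)I+V(\phi(\Sigma)-\phi(0)I)V^\top$.
\end{proof}

Let $D$ be an operator or a square core with $\tn D\le\frac12$. By (a), the
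binomial series define $(I+D)^{-1}$ and $(I+D)^{\pm1/2}$, and these lie within
$O(\tn D)$ of $I$. We use this fact and Lemma~\ref{lem:calc} without further
mention.

\begin{lemma}[Initial point]\label{lem:U0}
The matrix $S=V^\top U_0$ is constant, with $\sigma_r(S)\ge c_0\alpha$ and
$\|S\|\le\beta$. Moreover $\tn{U_0}\le\beta$, and
$\tn{F^\top U_0}\le3\gamma\alpha\tn F$ for every factor $F$.
\end{lemma}

\begin{proof}
In Case A, the matrix $\sqrt\nu Z$ is flat, and
$F^\top U_0=\alpha F^\top\Gamma$. In Case B, we have $S=\alpha Z_1$. The
factor $d^{-2}\Gamma$ is a word of weight $\gamma$, so
$\tn{U_0}\le\alpha(\gamma+2\gamma d^2)$. Finally,
$F^\top U_0=\alpha F^\top VZ_1+\alpha(P^\perp F)^\top\Gamma$. In both cases,
apply Lemma~\ref{lem:calc}(c).
\end{proof}

\section{Proofs for the Riccati Dynamic}\label{app:dyn}

This section is deterministic. All identities are between matrices of formal
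power series. Put
\[
 A=(I+2\eta X)^{1/2},\qquad \Lambda=(I+2\eta\Sigma)^{1/2},
\]
so that $A=V\Lambda V^\top+P^\perp$ and
$\|\Lambda^{-1}\|\le1-\eta/(2\kappa)$.

\subsection{Reduction to a Linear Recursion}

\begin{lemma}[Riccati form]\label{lem:ric}
Suppose that $\tn{Y_s}\le5$ for all $s<t$. Define
\[
 B_s=(I+\eta W\circ\Delta_s)(I+2\eta Y_s)^{1/2},\qquad
 \Psi_0=U_0,\qquad\Psi_{s+1}=B_s\Psi_s,
\]
and $G_t=I+2\eta\sum_{s<t}\Psi_s^\top\Psi_s$. Then
$Y_t=\Psi_tG_t^{-1}\Psi_t^\top$, and for $s<t$,
\begin{equation}\label{eq:BA}
 \tn{B_s-A}\lesssim\eta^2\tn{\Delta_s}+\eta\tn{H\circ\Delta_s}
 \le\eta(\eta+\varepsilon)\tn{\Delta_s}_* .
\end{equation}
\end{lemma}

\begin{proof}
The series $G_s$ is invertible because its constant term is $\succeq I$. The
formula for $Y_t$ holds at $t=0$. If it holds at $s$, then
$(I+2\eta Y_s)\Psi_s=\Psi_sG_s^{-1}G_{s+1}$. Hence
$\Psi_sG_{s+1}^{-1}\Psi_s^\top=(I+2\eta Y_s)^{-1}Y_s$, and
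\[
 \Psi_{s+1}G_{s+1}^{-1}\Psi_{s+1}^\top
 =(I+\eta W\circ\Delta_s)Y_s(I+\eta W\circ\Delta_s)=Y_{s+1}.
\]
For \eqref{eq:BA}, put $A_s=(I+2\eta Y_s)^{1/2}$. Since
$\tn{Y_s^j-X^j}\le j5^{j-1}\tn{\Delta_s}$, the binomial series gives
$\tn{A_s-A+\eta\Delta_s}\lesssim\eta^2\tn{\Delta_s}$. Now use
\[
 B_s-A=(A_s-A+\eta\Delta_s)+\eta\Delta_s(A_s-I)+\eta(H\circ\Delta_s)A_s .
 \qedhere
\]
\end{proof}

\begin{lemma}[Conjugation]\label{lem:conj}
Let $t\le T$. Suppose that the operators $B_0,\dots,B_{t-1}$ satisfy
$\tn{B_s-A}\le b$, where $Tb$ is below a small universal constant. Then there
are operators $Q_0,\dots,Q_t$ with $B_sQ_s=Q_{s+1}A$ and
$\tn{Q_s-I}\lesssim Tb$.
\end{lemma}

\begin{proof}
Let $A=\sum_aa\Pi_a$ be the spectral decomposition. For
$n\in\mathbb Z+\frac12$ with $|n|<T$, define
\[
 k_n(x)=x^n\Bigl(\mathbf 1\{n>0\}-\frac{x^{2T}}{1+x^{2T}}\Bigr),\qquad
 \cK_n(D)=\sum_{a,a'}k_n(a/a')\,\Pi_aD\Pi_{a'} .
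\]
Then
\begin{equation}\label{eq:green}
 \cK_{n+1}(D)-A\cK_n(D)A^{-1}=\mathbf 1\{n=-\tfrac12\}\,A^{1/2}DA^{-1/2}.
\end{equation}
Put $\theta=|n|/(2T)\in(0,\frac12)$ and $\phi(y)=e^{\theta y}/(1+e^y)$. Then
$k_n(x)=\pm\phi(\pm2T\log x)$, where both signs are the sign of $n$. Euler's
integral $\int_\R e^{zy}(1+e^y)^{-1}dy=\pi/\sin(\pi z)$ holds for
$0<\operatorname{Re}z<1$. With Fourier inversion, it gives
\[
 \phi(y)=\frac12\int_\R\frac{e^{\mathrm i\omega y}\,d\omega}
 {\sin\pi(\theta-\mathrm i\omega)},\qquad
 \cK_n(D)=\pm\frac12\operatorname{Re}\int_\R
 \frac{A^{\pm2\mathrm iT\omega}DA^{\mp2\mathrm iT\omega}}
 {\sin\pi(\theta-\mathrm i\omega)}\,d\omega .
\]
The real and imaginary parts of $A^{\mathrm i\omega}$ have norm at most $3$,
by Lemma~\ref{lem:calc}(d). Also,
\[
 |\sin\pi(\theta-\mathrm i\omega)|^2=\sin^2\pi\theta+\sinh^2\pi\omega
 \ge4\theta\,|\sinh\pi\omega|,
\]
and $|\sinh\pi\omega|^{-1/2}$ is integrable. Hence
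$\tn{\cK_n(D)}\lesssim\sqrt{T/|n|}\,\tn D$. These coefficients have sum $O(T)$
over $|n|<T$.

Consider the equations
\[
 Q_s=I+\sum_{u=0}^{t-1}\cK_{s-u-1/2}\bigl(A^{-1/2}(B_u-A)Q_uA^{-1/2}\bigr),
 \qquad0\le s\le t .
\]
The right-hand side is affine in $(Q_u)$, with Lipschitz constant $O(Tb)$ in
the norm $\max_u\tn{Q_u}$. So there is a solution with
$\tn{Q_s-I}\lesssim Tb$. By \eqref{eq:green}, it satisfies
$Q_{s+1}-AQ_sA^{-1}=(B_s-A)Q_sA^{-1}$, which is the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}

We use induction on $t$, starting with $F_0=U_0$. Suppose that the claim holds
for all $s<t$. Then $\tn{\Delta_s}_*\le5$ for these $s$.
Lemmas~\ref{lem:ric} and~\ref{lem:conj} give $\Psi_s=Q_sA^sQ_0^{-1}U_0$ for
$s\le t$, where
\[
 \delta:=\max_s\tn{Q_s-I}\lesssim\tau(\eta+\varepsilon)
 \lesssim\zeta c_0/\sqrt\tau .
\]

\paragraph{Step 1: Moving the initial perturbation to the right.}
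Let $S^+$ be the pseudoinverse of $S$, and define
\[
 R=I+S^+V^\top(Q_0^{-1}-I)U_0,\qquad E=P^\perp Q_0^{-1}U_0R^{-1}.
\]
Lemma~\ref{lem:U0} gives $\tn{R-I}\lesssim\gamma\delta/c_0\lesssim\zeta$ and
$\tn E\lesssim\beta$. Since $SS^+=I$, we have $SR=V^\top Q_0^{-1}U_0$.
Therefore
\begin{equation}\label{eq:Psi}
 \Psi_sR^{-1}=Q_s(V\Lambda^sS+E),\qquad V^\top E=0 .
\end{equation}

\paragraph{Step 2: The noiseless Gram matrix.}
Define the constant matrices
\[
 \bar G=I+2\eta\sum_{s<t}S^\top\Lambda^{2s}S
 =I+S^\top\Sigma^{-1}(\Lambda^{2t}-I)S,\qquad C_s=\Lambda^sS\bar G^{-1/2}.
\]
Since $\kappa\|S\|^2\le\tau\beta^2\le1$, we have
\begin{equation}\label{eq:Gbar}
 \bar G\succeq I,\qquad\bar G\succeq S^\top\Sigma^{-1}\Lambda^{2t}S .
\end{equation}
Thus $\|\Sigma^{-1/2}C_t\|\le1$, and
$\|C_s\|^2\le\max_{0\le\sigma\le1}\sigma(1+2\eta\sigma)^{-(t-s)}$ for
$s\le t$. This maximum is at most $1$, and for $s<t$ it is at most
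$1/(2\eta(t-s))$. Consequently,
\begin{equation}\label{eq:Cs}
 \|C_s\|\le1,\qquad\eta\sum_{s<t}\|C_s\|\le\sqrt{2\eta T}\le10\sqrt\tau .
\end{equation}

\paragraph{Step 3: Normalization.}
Put $\bar E=E\bar G^{-1/2}$ and
\[
 \tilde F=\Psi_tR^{-1}\bar G^{-1/2}=Q_t(VC_t+\bar E),\qquad
 I+D=\bar G^{-1/2}R^{-\top}G_tR^{-1}\bar G^{-1/2}.
\]
Then $D$ is symmetric and $Y_t=\tilde F(I+D)^{-1}\tilde F^\top$. By
\eqref{eq:Psi},
\begin{equation}\label{eq:D}
\begin{split}
 D={}&\bar G^{-1/2}\bigl(R^{-\top}R^{-1}-I+2\eta tE^\top E\bigr)\bar G^{-1/2}\\
 &+2\eta\sum_{s<t}(VC_s+\bar E)^\top(Q_s^\top Q_s-I)(VC_s+\bar E).
\end{split}
\end{equation}
From \eqref{eq:par} and \eqref{eq:Cs}, we get
$\tn D\lesssim\zeta+\tau\beta^2+\delta(\sqrt\tau+\tau\beta^2)\lesssim\zeta$.
So $F_t=\tilde F(I+D)^{-1/2}$ satisfies $F_tF_t^\top=Y_t$ and
\[
 \tn{F_t}\le(1+\delta)(1+O(\beta))(1+O(\zeta))\le2 .
\]
This completes the induction.\qed

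\subsection{Proof of Proposition~\ref{prop:final}}

We multiply $U_0$ on the right by a constant orthogonal matrix so that
$S=[\,S_1\ \ 0\,]$ with $S_1\in\R^{r\times r}$. This changes neither $Y_t$ nor
the conclusions of Lemma~\ref{lem:U0}. By Proposition~\ref{prop:bounded}, we
may construct $Q_0,\dots,Q_T$, $R$ and $E$ once, for the horizon $T$. Steps~2
and~3 above then apply with these matrices at every $t\le T$. The subscripts
$1$ and $2$ refer to the first $r$ and the last $r'-r$ coordinates.

Let $t_1=\lceil4\tau/\eta\rceil$ and $t_1\le t\le T$. Then
$\|\Lambda^{-t}\|\le e^{-2\tau/\kappa}=\alpha^4$ and
$\|S_1^{-1}\|\le\alpha^{-2}$. The matrix $\bar G$ is block diagonal with
blocks $\bar G_1$ and $I$. By \eqref{eq:Gbar},
\begin{equation}\label{eq:late}
 \|\bar G_1^{-1/2}\|\le\|S_1^{-1}\Lambda^{-t}\|\le\alpha^2 .
\end{equation}

\paragraph{Step 1: Removing the extra columns.}
The second block of each $C_s$ is zero. Thus $\tn{\tilde F_2}\lesssim\beta$.
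From \eqref{eq:Cs}, \eqref{eq:D} and \eqref{eq:late}, we also get
\[
 \tn{D_{12}}\lesssim\alpha^2+\delta\beta(\sqrt\tau+\tau\beta)\lesssim\beta .
\]
Put $\tilde Y_t=\tilde F_1(I+D_{11})^{-1}\tilde F_1^\top$ and
$F'=\tilde F_2-\tilde F_1(I+D_{11})^{-1}D_{12}$. Block inversion gives
\[
 Y_t-\tilde Y_t=F'\bigl(I+D_{22}-D_{21}(I+D_{11})^{-1}D_{12}\bigr)^{-1}F'^\top,
\]
and hence
\begin{equation}\label{eq:tail}
 \tn{Y_t-\tilde Y_t}_*\lesssim\beta^2 .
\end{equation}
If $r'=r$, then simply $\tilde Y_t=Y_t$. Let $\Phi_t$ consist of the first $r$
columns of $\Psi_tR^{-1}$, and let $\tilde G_t=(R^{-\top}G_tR^{-1})_{11}$.
Then
\begin{equation}\label{eq:rankr}
 \tilde Y_t=\Phi_t\tilde G_t^{-1}\Phi_t^\top,\qquad\Phi_{t+1}=B_t\Phi_t,\qquad
 \tilde G_{t+1}=\tilde G_t+2\eta\Phi_t^\top\Phi_t .
\end{equation}

\paragraph{Step 2: Coordinates for the rank-$r$ part.}
By \eqref{eq:Psi}, we have $\Phi_t=\hat V_t\Lambda^tS_1$ with
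$\hat V_t=Q_t(V+E_1S_1^{-1}\Lambda^{-t})$. Here
$\tn{\hat V_t-V}\lesssim\delta+\beta\lesssim\sqrt{\zeta/\tau}$. In particular,
$V^\top\Phi_t$ is invertible. Define $\Theta_t$, $J_t$ and $\hat J_t$ by
\begin{gather*}
 V+\Theta_t=\Phi_t(V^\top\Phi_t)^{-1}=\hat V_t(V^\top\hat V_t)^{-1},\\
 J_t=(V^\top\Phi_t)^{-\top}\tilde G_t(V^\top\Phi_t)^{-1},\qquad
 \hat J_t=\Sigma^{1/2}J_t\Sigma^{1/2}-I .
\end{gather*}
Then $V^\top\Theta_t=0$ and $\tn{\Theta_t}\lesssim\sqrt{\zeta/\tau}$. We also
have $\tn{J_t}\lesssim\kappa$, because
$\tilde G_t=\bar G_1^{1/2}(I+D_{11})\bar G_1^{1/2}$ and
\[
 \|\bar G_1^{1/2}S_1^{-1}\Lambda^{-t}\|^2
 \le\|S_1^{-1}\Lambda^{-t}\|^2+\|\Sigma^{-1}(I-\Lambda^{-2t})\|\le1+\kappa .
\]
Put $\ell_t=\tn{\hat J_t}+\sqrt\kappa\,\tn{\Theta_t}$, so that
$\ell_{t_1}\lesssim\kappa$. We claim that
\begin{equation}\label{eq:ell}
 \tn{\Delta_t}_*\lesssim\ell_t+\beta^2 .
\end{equation}
If $\ell_t\ge\frac12$, this follows from $\tn{\Delta_t}_*\le5$. Otherwise it
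follows from \eqref{eq:tail} and
\[
 \tilde Y_t=(V+\Theta_t)\Sigma^{1/2}(I+\hat J_t)^{-1}\Sigma^{1/2}(V+\Theta_t)^\top .
\]

\paragraph{Step 3: Contraction.}
Let $t_1\le t<T$ and $b_t=\tn{B_t-A}$. By \eqref{eq:BA}, \eqref{eq:par} and
\eqref{eq:ell},
\begin{equation}\label{eq:bt}
 \sqrt\kappa\,b_t\lesssim\frac{\zeta\eta}\kappa\min\{1,\ \ell_t+\beta^2\}.
\end{equation}
Put $\Lambda_t=V^\top B_t(V+\Theta_t)$ and
$N_t=\Sigma^{-1/2}\Lambda_t^{-1}\Sigma^{1/2}$. Since
$V^\top A(V+\Theta_t)=\Lambda$, we have
$\tn{\Lambda_t^{-1}-\Lambda^{-1}}\lesssim b_t$ and
$\tn{N_t-\Lambda^{-1}}\lesssim\sqrt\kappa\,b_t$. So both
$\tn{\Lambda_t^{-1}}$ and $\tn{N_t}$ are at most $1-\eta/(4\kappa)$.

From \eqref{eq:rankr} we get $V^\top\Phi_{t+1}=\Lambda_tV^\top\Phi_t$, and
then
\begin{align*}
 \Theta_{t+1}&=\bigl(\Theta_t+P^\perp(B_t-A)(V+\Theta_t)\bigr)\Lambda_t^{-1},\\
 J_{t+1}&=\Lambda_t^{-\top}\bigl(J_t+2\eta I+2\eta\Theta_t^\top\Theta_t\bigr)
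 \Lambda_t^{-1},\\
 \hat J_{t+1}&=N_t^\top\bigl(\hat J_t
 +2\eta\Sigma^{1/2}\Theta_t^\top\Theta_t\Sigma^{1/2}\bigr)N_t
 +\bigl(N_t^\top\Lambda^2N_t-I\bigr).
\end{align*}
It follows that
\[
 \ell_{t+1}\le\Bigl(1-\frac\eta{4\kappa}\Bigr)\ell_t
 +O\bigl(\sqrt\kappa\,b_t+\eta\tn{\Theta_t}^2\bigr)
 \le\Bigl(1-\frac\eta{8\kappa}\Bigr)\ell_t+\frac\eta\kappa\beta^2 .
\]
The second inequality uses \eqref{eq:bt} and
$\tn{\Theta_t}^2\lesssim\sqrt\zeta\,\ell_t/\kappa$. Since
$\eta(T-t_1)\ge16\tau$ and $\kappa\le\alpha^{-2}$, we obtain
$\ell_T\le\alpha^4\ell_{t_1}+8\beta^2\lesssim\beta^2$. Now \eqref{eq:ell}
finishes the proof.\qed

\section{Proofs for Main Theorems}\label{app:main}

We use the following expansion twice. Let $F,D$ be numerical matrices with
$\|F\|\le2$ and $\|D\|_\fro\le1$, and put
$\cL_F(D)=(W\circ(FD^\top+DF^\top))F$. Since $0\le W_{ij}\le1/p$,
\begin{equation}\label{eq:taylor}
 \bigl\|\cG(F+D)-\cG(F)-D-\eta(W\circ(X-FF^\top))D+\eta\cL_F(D)\bigr\|_\fro
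 \le\frac{7\eta}p\|D\|_\fro^2 .
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:random}}

\paragraph{Step 1: An approximate trajectory.}
Let $\hat F_t=\sum_{k\le m}F_t^{(k)}$, with $F_t$ from
Proposition~\ref{prop:bounded}. Then $\hat F_0=U_0$ and $\tn{\hat F_t}\le2$.
Define the polynomials
\[
 \hat\Delta_t=X-\hat F_t\hat F_t^\top,\qquad
 \mathcal E_t=\cG(\hat F_t)\cG(\hat F_t)^\top-\hat F_{t+1}\hat F_{t+1}^\top .
\]
As series, $\cG(F_t)\cG(F_t)^\top=Y_{t+1}=F_{t+1}F_{t+1}^\top$. So
$\mathcal E_t$ has no terms of degree at most $m$. Its degree is at most
$6m+2$, and $\tn{\mathcal E_t}\lesssim1$. Likewise, $\hat\Delta_T$ agrees with
$\Delta_T$ up to degree $m$, and $\tn{\hat\Delta_t}_*\le5$ for all $t$.

We apply Proposition~\ref{prop:conc} at most $(T+1)(d+4)\le e^{10\tau}$ times.
Together with Proposition~\ref{prop:final}, this shows that the following hold
with probability at least $1-d^{-4}$, for all $t$ and all $l\in[d]$:
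\begin{equation}\label{eq:good}
\begin{gathered}
 \|\hat F_t\|\le2,\qquad\|H\circ\hat\Delta_t\|\le5\varepsilon,\qquad
 \|\hat F_t^\top\Diag(W_{l,\cdot})\hat F_t\|\le8,\\
 \|\mathcal E_t\|\lesssim2^{-m},\qquad
 \|\hat\Delta_T\|\lesssim\beta^2+2^{-m}.
\end{gathered}
\end{equation}
From now on we work on this event, and all matrices are numerical.

\paragraph{Step 2: GD follows the approximate trajectory.}
For any $D\in\R^{d\times r'}$,
\[
 \sum_{l,j}W_{lj}(D\hat F_t^\top)_{lj}^2
 =\sum_lD_{l,\cdot}\hat F_t^\top\Diag(W_{l,\cdot})\hat F_tD_{l,\cdot}^\top
 \le8\|D\|_\fro^2 .
\]
The matrix $W$ is symmetric and has nonnegative entries. So the
Cauchy--Schwarz inequality gives
$|\langle D',\cL_{\hat F_t}(D)\rangle|\le16\|D'\|_\fro\|D\|_\fro$ for all
$D'$. Also $\|W\circ\hat\Delta_t\|\le10$. By \eqref{eq:taylor},
\[
 \|\cG(\hat F_t+D)-\cG(\hat F_t)\|_\fro\le(1+33\eta)\|D\|_\fro
 \qquad\text{if }\|D\|_\fro\le p .
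\]
Put $x_t=\dist(U_t,\hat F_t)$, so that $x_0=0$. We have $\cG(UO)=\cG(U)O$ for
orthogonal $O$. Hence, as long as $x_t\le p$, Lemma~\ref{lem:ps} gives
\[
 x_{t+1}\le(1+33\eta)x_t+\sqrt{d\,\|\mathcal E_t\|}.
\]
Recall that $\eta T\le50\tau$, $T\le50\tau e^\tau$, $d\le e^\tau$ and
$m\ge10^4\tau$. By induction, for all $t\le T$,
\[
 x_t\le O\bigl(Te^{1650\tau}\sqrt d\,2^{-m/2}\bigr)\le e^{-2\tau}\le p .
\]
Since $\|\Delta_t-\hat\Delta_t\|_\fro\le5x_t$, we conclude that
\begin{equation}\label{eq:op}
 \|\Delta_T\|\lesssim\beta^2 .
\end{equation}
In Case B, this gives
$\|\Delta_T\|_\fro\lesssim\sqrt d\,\tau d^4\alpha^2\le d^5\alpha^2$, which
proves Theorem~\ref{thm:random}.

\paragraph{Step 3: The Frobenius bound in Case A.}
By \eqref{eq:good} and Step~2, we have $\|Y_t\|\le5$ and
\[
 \|H\circ\Delta_t\|\le5\varepsilon+5x_t/p\le5(\varepsilon+\eta).
\]
The identity and the first inequality in Lemma~\ref{lem:ric}, and all of
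Lemma~\ref{lem:conj}, hold with the same proofs for numerical matrices and the
spectral norm. They give $Y_T\preceq\Psi_T\Psi_T^\top$ and
$\Psi_t=Q_tA^tQ_0^{-1}U_0$ with $\|Q_tQ_0^{-1}\|\le2$. The matrix $A^t-I$ has
rank at most $r$. Therefore $\sigma_{r+1}(\Psi_T)\le2\alpha$ and
$\sigma_{r+1}(Y_T)\le4\alpha^2$.

Let $Y'$ be a best rank-$r$ approximation of $Y_T$. Then
\[
 \|\Delta_T\|_\fro\le\sqrt{2r}\,\|X-Y'\|+4\sqrt d\,\alpha^2
 \le\sqrt{2r}\,\bigl(\|\Delta_T\|+4\alpha^2\bigr)+4\sqrt d\,\alpha^2 .
\]
Now use \eqref{eq:op} with $\beta^2=\tau^4\alpha^2/(\zeta^2c_0^2p)$, and
recall that $\zeta$ is a universal constant. This proves the first bound of
Theorem~\ref{thm:main}. The second follows from the lower bound on $p$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Here $\tau=8\kappa\log d$. After enlarging $C$, Theorem~\ref{thm:main}
or~\ref{thm:random} applies and gives $\|\Delta_T\|_\fro\lesssim d^{-3}$. By
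Lemma~\ref{lem:ps}, $\dist^2(U_T,V\Sigma^{1/2})\lesssim d^{-5/2}$. So this
distance is at most $1/d$. We also assume the event of
Lemma~\ref{lem:tangent}.

Suppose that $\dist(U_t,V\Sigma^{1/2})\le1/d$. Write $U_t=F+D$, where
$F=V\Sigma^{1/2}O$ and $O$ is an orthogonal matrix that minimizes
$\|D\|_\fro$. Then $F^\top D$ is symmetric. The map $\cL_F$ is self-adjoint,
and for every $D'$,
\[
 \langle D',\cL_F(D')\rangle
 =\frac1{2p}\bigl\|\cP_\Omega(FD'^\top+D'F^\top)\bigr\|_\fro^2 .
\]
Lemma~\ref{lem:tangent} therefore shows that the eigenvalues of $\cL_F$ lie in
$[0,3]$. Moreover,
\[
 \|FD^\top+DF^\top\|_\fro^2=2\|FD^\top\|_\fro^2+2\|F^\top D\|_\fro^2
 \ge\frac2\kappa\|D\|_\fro^2,
\]
so the same lemma gives $\langle D,\cL_F(D)\rangle\ge\|D\|_\fro^2/(2\kappa)$.
As $\eta\le\frac13$, it follows that
$\|D-\eta\cL_F(D)\|_\fro\le(1-\eta/(4\kappa))\|D\|_\fro$. Since $FF^\top=X$,
\eqref{eq:taylor} yields
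\[
 \|U_{t+1}-F\|_\fro\le\Bigl(1-\frac\eta{4\kappa}+\frac{7\eta}{pd}\Bigr)\|D\|_\fro
 \le\Bigl(1-\frac\eta{8\kappa}\Bigr)\|D\|_\fro .
\]
The theorem follows by induction, because
$\|\Delta_t\|_\fro\le3\dist(U_t,V\Sigma^{1/2})$.\qed

\section{Proofs for the Concentration of Words}\label{app:conc}

\subsection{A Bound on Graph Sums}

Consider a connected multigraph without bridges, with loops allowed, and fix a
root vertex $o$. Each vertex $v$ has an index $i_v$ that ranges over a finite
set. Each edge consists of two half-edges. A half-edge $h$ at the vertex
$v(h)$ carries a matrix $A_h$ with $\|A_h\|\le1$, whose rows $a_h(i)$ are
indexed by the values of $i_{v(h)}$. The two matrices on an edge have the same
number of columns. Put $\rho_h=\|A_h\|_{2,\infty}$. A half-edge at $v\ne o$ is
\emph{upward} if it begins a walk from $v$ to $o$ that does not return to $v$.
Every $v\ne o$ has an upward half-edge.

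\begin{lemma}[Graph sums]\label{lem:graph}
Choose an upward half-edge $h_v$ at each $v\ne o$. Then one can choose a
second half-edge $h_v'\ne h_v$ at each $v\ne o$ so that the following holds.
For every value of $i_o$ and all functions $\phi_v$ with $|\phi_v|\le1$,
\[
 \Bigl|\sum_{(i_v)_{v\ne o}}\ \prod_{v\ne o}\phi_v(i_v)
 \prod_{\text{edges }\{h,h'\}}
 \bigl\langle a_h(i_{v(h)}),a_{h'}(i_{v(h')})\bigr\rangle\Bigr|
 \le\prod_{h\text{ not chosen}}\rho_h .
\]
\end{lemma}

\begin{proof}
For a nonempty set $\mathcal S$ of half-edges at one vertex, let
$A_{\mathcal S}$ be the matrix with rows $\bigotimes_{h\in\mathcal S}a_h(i)$.
For any $h_0\in\mathcal S$,
\begin{equation}\label{eq:kr}
 \|A_{\mathcal S}\|\le\prod_{h\in\mathcal S\setminus\{h_0\}}\rho_h .
\end{equation}
To see this, use $a_h(i)a_h(i)^\top\preceq\rho_h^2I$ for each $h\ne h_0$ in
$A_{\mathcal S}^\top A_{\mathcal S}=\sum_i\bigotimes_ha_h(i)a_h(i)^\top$.

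We use induction on the number of blocks of the graph, where each loop counts
as a block. Suppose that there is one block. If it is a loop, the claim is the
Cauchy--Schwarz inequality. Otherwise, choose an edge at $o$ and order the
vertices as $o=v_0,\dots,v_n$ by Lemma~\ref{lem:st}, so that this edge joins
$v_n$ and $o$. Orient it from $v_n$ to $o$. Orient every other edge from its
earlier end to its later end. Each $v\ne o$ then has nonempty sets
$\mathrm{in}(v)$ and $\mathrm{out}(v)$ of incoming and outgoing half-edges.

The sum can now be evaluated as follows. Start from the vector
$\bigotimes_{h\in\mathrm{out}(o)}a_h(i_o)$. For $v=v_1,\dots,v_n$ in turn,
apply the matrix $A_{\mathrm{out}(v)}^\top\Diag(\phi_v)A_{\mathrm{in}(v)}$ to
the tensor factors of the edges that enter $v$, and apply the identity to the
other tensor factors. Finally, take the inner product with the row of the
incoming half-edge at $o$. Choose $h_v'$ in whichever of $\mathrm{in}(v)$ and
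$\mathrm{out}(v)$ does not contain $h_v$. Then \eqref{eq:kr} gives the bound.
This case does not use that $h_v$ is upward.

Suppose that there are several blocks. Choose a block $\mathcal B$ and a
vertex $u\in\mathcal B$ such that the other vertices of $\mathcal B$ differ
from $o$ and lie in no other block. Apply the one-block case to $\mathcal B$
with root $u$. Summing over the other indices of $\mathcal B$ gives a function
of $i_u$. This function is bounded by the product of $\rho_h$ over the
half-edges of $\mathcal B$ that were not chosen, which include all its
half-edges at $u$. If $u\ne o$, then $h_u$ is upward and so does not belong to
$\mathcal B$. We factor out this bound, absorb the rest of the function into
$\phi_u$ (or bound it by $1$ if $u=o$), and delete $\mathcal B$ except for
$u$. The remaining graph is connected and has no bridges, and its chosen
half-edges are still upward. The induction hypothesis finishes the proof.
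\end{proof}

\subsection{The Expectation of a Word}

\begin{lemma}\label{lem:mean}
Let $w$ be a $1\times1$ word with closed ends, with $K$ chords and degree
$K+g$. If $K\nu\le p$, then
\[
 |\E w|\le d\,(4K\nu/p)^{K/2}g^{g/2},\qquad\text{where }0^0=1 .
\]
\end{lemma}

\begin{proof}
We may assume that $w$ has $n\ge1$ sites.

\paragraph{Step 1: Cumulant expansion.}
Write $H_{ij}=(\xi_{ij}+\xi_{ji})/2$, where the variables
$\xi_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1$ are independent. Then $w$ is an
average, over all orientations of the chords, of the expression
\eqref{eq:word} with $\xi$ in place of $H$. Fix an orientation.

The first cumulant of $\xi_{ij}$ is zero. For $k\ge2$, the $k$-th cumulant is
\[
 \chi_k=p^{-k}\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\,p^{|\pi|},
\]
where $\pi$ ranges over the partitions of $[k]$. The sum
$\sum_\pi(|\pi|-1)!$ counts the ordered partitions whose first part contains
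$1$, so it is at most $k^{k-1}$. Hence $|\chi_k|\le k^{k-1}p^{1-k}$.

By the moment--cumulant formula, the expectation of the oriented word is
\[
 \sum_\pi S_\pi\prod_{\mathcal C\in\pi}\chi_{|\mathcal C|}.
\]
Here $\pi$ ranges over the partitions of the chords without singletons. The
number $S_\pi$ is the sum \eqref{eq:word} without the factors $H_{i_ui_v}$,
restricted to indices for which the chords in each part of $\pi$ carry the
same ordered pair. In Case B, $S_\pi$ includes the expectation over $\Gamma$.
The restriction only identifies sites. It does not require any indices to be
distinct. In Steps~2 and~3 we show that
\begin{equation}\label{eq:Spi}
 |S_\pi|\le d\,g^{g/2}\,\nu^{K-b},\qquad\text{where }b=|\pi|\le K/2 .
\end{equation}

Assume this for now. By Cayley's formula,
$\prod_{\mathcal C\in\pi}|\mathcal C|^{|\mathcal C|-1}$ is the number of
rooted forests on $[K]$ whose components are the parts of $\pi$. For each set
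of $b$ roots there are at most $K^{K-b}$ rooted forests, and there are at most
$2^K$ sets of roots. Since $K\nu/p\le1$ and $K-b\ge K/2$, we obtain
$|\E w|\le d\,g^{g/2}\,2^K(K\nu/p)^{K/2}$, as claimed.

\paragraph{Step 2: Proof of \eqref{eq:Spi} in Case A.}
Form the cycle $o,1,2,\dots,n,o$, in which the legs are the half-edges at the
sites. The root $o$ has a single index value, and both of its half-edges carry
the number $1$. Identify sites as $\pi$ requires, and suppose that $n-s$
vertices other than $o$ remain. The resulting graph is connected and has even
degrees, so it has no bridges. Its graph sum is $S_\pi$. In
Lemma~\ref{lem:graph}, exactly $2s$ legs are not chosen. A flat leg has
$\rho_h\le\sqrt\nu$, and a cap has $\rho_h\le1$.

Next consider the graph that the chords form on these $n-s$ vertices. It has
at most $b$ distinct edges, and hence at least $n-s-b$ components. Each
component is a union of some of the $n-K$ trees of $\mathcal F$. Call a tree
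\emph{solitary} if its component contains no other tree, and let $y$ be the
number of trees that are not solitary. Then there are at most $n-K-y/2$
components. Therefore
\[
 s\ge K-b+y/2 .
\]

The cap of a solitary tree is upward. Indeed, suppose that it is the right leg
of the last site $u$ of the tree. The sites $u+1,\dots,n$ belong to other
trees, so none of them is identified with $u$. The walk $u,u+1,\dots,n,o$ thus
never returns to its first vertex. The case of a left leg is symmetric. The
caps of different solitary trees lie at different vertices, so we may choose
all of them in Lemma~\ref{lem:graph}. At most $y$ caps are then not chosen,
and
\[
 |S_\pi|\le\nu^{(2s-y)/2}\le\nu^{K-b}.
\]

\paragraph{Step 3: Proof of \eqref{eq:Spi} in Case B.}
Let $x$ be the number of damped legs. We have
$\E[\Gamma_{ia}\Gamma_{i'a'}]=\mathbf 1\{i=i',a=a'\}/r'$. By Wick's formula,
$S_\pi$ is a sum over the at most $g^{g/2}$ pairings of the occurrences of
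$\Gamma$, each with the prefactor $d^{-2x}(r')^{-g/2}$. Fix a pairing.

Arrange the word on a circle by joining its two one-dimensional ends. For each
pair, cut at the two occurrences of $\Gamma$. Then join their two row sides,
which identifies two sites, and join their two column sides. Each such
operation increases the number of circles by at most one. So at most $1+g/2$
circles result, and they are of three kinds.
\begin{enumerate}
\item[(i)] A circle with no site. It contributes the trace of a product of
contractions, which is at most $r'$ in absolute value.
\item[(ii)] A circle with sites but no flat leg. Its sites have become one
vertex without legs, which we call \emph{bare}. Each of these sites had a
damped leg, because a site has at most one cap. So the number $z$ of bare
vertices is at most $x$.
\item[(iii)] A cycle of vertices that each have exactly two flat legs. Here we
absorb the contractions on the edges into the flat legs.
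\end{enumerate}

The \emph{rank} of a graph is its number of vertices minus its number of
components. Identifying two vertices lowers the rank by at most one. The graph
of chords initially has rank $K$. The pairs of two caps join different trees,
and each tree takes part in at most one such pair. So these pairs keep the
rank equal to $K$. There are at most $x$ other pairs, and after them the rank
is at least $K-x$. After the identifications required by $\pi$, the rank is at
most $b$. Hence $\pi$ reduces the number of vertices by some $s\ge K-b-x$.

Suppose that $z'$ vertices without legs remain after these identifications.
Each of them contributes a factor $d$. The number of vertices with legs has
dropped by $s'=s-(z-z')$. The legs of these vertices form a graph with even
degrees, and each of its components is a union of circles of kind (iii). In
each component, subdivide one edge by a root whose two half-edges carry
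identity matrices. The index of this root takes at most $r'$ values. Apply
Lemma~\ref{lem:graph} to each component. In total, $2s'$ flat legs are not
chosen. The contribution of the pairing is therefore at most
\[
 d^{-2x}(r')^{-g/2}\,(r')^{1+g/2}\,d^{z'}\nu^{s'}
 \le r'd^{-2x}d^{z}\nu^{s}\le r'd^{-x}\nu^{K-b-x}\le d\,\nu^{K-b},
\]
where we used $1/d\le\nu\le1$ and $r'\le d$. This proves \eqref{eq:Spi}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conc}}

Words of degree zero have spectral norm at most $1$, so
$\|F^{(0)}\|\le\tn{F^{(0)}}$. Let $w$ be a word of degree $k=K+g\in[1,8m]$,
and put $q=\lceil m/k\rceil$. Then $2m\le2qk\le18m$. We have
\[
 \|w\|^{2q}\le\sum_ae_a^\top(ww^\top)^qe_a,
\]
and the sum has at most $d$ terms. By the proof of Lemma~\ref{lem:calc}(a),
$(ww^\top)^q$ is a word with $2qK$ chords and degree $2qk$. If its ends are
closed, each term is a $1\times1$ word. If they are open, each term is
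$\nu^{-1}\le d$ times such a word, because $\sqrt\nu\,e_a$ is flat. Since
$\varepsilon\le1$, we have $18m\nu\le p$. So Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:moment}
 \E\|w\|^{2q}\le d^3(72m\nu/p)^{qK}(18m)^{qg}
 \le d^3\bigl(6^{-k}\operatorname{wt}(w)\bigr)^{2q}.
\end{equation}
Minkowski's inequality now gives
$\E\|F^{(k)}\|^{2q}\le d^3(6^{-k}\tn{F^{(k)}})^{2q}$. By Markov's inequality,
\[
 \Prob\bigl(\|F^{(k)}\|>2^{-k}\tn{F^{(k)}}\bigr)\le d^33^{-2qk}\le d^3e^{-2m}.
\]
Since $8md^3\le e^m$, a union bound over $k$ proves the first claim.

For the second claim, let $w=w_1^\top\Diag(H_{l,\cdot})w_2$, where the words
$w_1,w_2$ are factors. This is the word $w_1^\top w_2$ with one more factor
$H_{li_u}$ at the fused site $u$. Take the $1\times1$ word
$e_a^\top(w_1^\top w_2w_2^\top w_1)^qe_a$. Put a new site in front of it, with
both legs equal to $\sqrt\nu\,e_l$, and join the new site by chords to the
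$2q$ copies of $u$. These copies lie in different trees without caps, so the
result is a word. It equals $\nu\,e_a^\top(ww^\top)^qe_a$.

Thus \eqref{eq:moment} holds for $w$, with the extra factor counted as a chord
and with weight $\varepsilon\operatorname{wt}(w_1)\operatorname{wt}(w_2)$. We
expand both copies of $F$ in words and repeat the argument above.\qed

\section{Proofs for Different Initialization Schemes}\label{app:init}

\paragraph{Orthogonal initialization.}
The rows of $V^\top Z$ are orthonormal, so $\sigma_r(V^\top Z)=1$.

\paragraph{Gaussian initialization.}
The $r\times r'$ matrix $\sqrt{r'}\,V^\top Z$ is standard Gaussian. If
$r'\ge2r$, apply Lemma~\ref{lem:gauss} with $s=\sqrt{r'}/6$, and use
$1-2^{-1/2}-\frac16>\frac18$. If $r\le r'<2r$, apply the last claim of that
lemma to the first $r$ columns. This gives
$\sigma_r(V^\top Z)\ge\delta_0/\sqrt{rr'}\ge\delta_0/(2r)$ with probability
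$1-O(\delta_0)$.

\paragraph{Spectral initialization.}
Put $N=W'\circ X-X$. We use Proposition~\ref{prop:conc} in Case A with
$c_0=\frac12$ and $\Gamma=0$; its proof does not use alignment. It gives
$\|N\|\le\varepsilon\le1/(4\kappa)$ with probability at least $1-d^{-3}$. Let
$\hat\Sigma$ contain the top $r$ eigenvalues of $X+N$. By Weyl's inequality,
they are at least $1/(2\kappa)$. Since $P^\perp Z\hat\Sigma=P^\perp NZ$, we
get $\|P^\perp Z\|\le\frac12$. Hence $\sigma_r(V^\top Z)\ge\frac12$.\qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[$st$-numbering; \citealp{lec}]\label{lem:st}
Let a connected loopless multigraph have no cut vertex, and let $o,o'$ be
adjacent vertices. Then the vertices can be ordered as
$o=v_0,v_1,\dots,v_n=o'$ so that every $v_j$ with $0<j<n$ has both an earlier
and a later neighbor.
\end{lemma}

\begin{lemma}\label{lem:ps}
For $F,F'\in\R^{d\times r'}$, we have
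$\dist^2(F,F')\le\|FF^\top-F'F'^\top\|_{\rm nuc}$.
\end{lemma}

\begin{proof}
Put $M=(FF^\top)^{1/2}$ and $M'=(F'F'^\top)^{1/2}$. Then
$\|F^\top F'\|_{\rm nuc}=\|MM'\|_{\rm nuc}\ge\tr(MM')$. Hence
\[
 \dist^2(F,F')=\|F\|_\fro^2+\|F'\|_\fro^2-2\|F^\top F'\|_{\rm nuc}
 \le\|M-M'\|_\fro^2 .
\]
The inequality of \citet{ps} states that
$\|M-M'\|_\fro^2\le\|M^2-M'^2\|_{\rm nuc}$ for PSD matrices $M,M'$.
\end{proof}

\begin{lemma}[{\citealp[Theorem~4.1]{cr}}]\label{lem:tangent}
Suppose that $p\ge C\mu r\log(d)/d$. With probability at least $1-3d^{-3}$,
every matrix $M$ of the form $VD^\top+D'V^\top$ satisfies
\[
 \tfrac12\|M\|_\fro^2\le p^{-1}\|\cP_\Omega(M)\|_\fro^2\le\tfrac32\|M\|_\fro^2 .
\]
\end{lemma}

\begin{lemma}[\citealp{ds,ed}]\label{lem:gauss}
Let $G$ be an $r\times r'$ standard Gaussian matrix with $r\le r'$, and let
$s>0$. Each of the events $\|G\|\ge\sqrt{r'}+\sqrt r+s$ and
$\sigma_r(G)\le\sqrt{r'}-\sqrt r-s$ has probability at most $e^{-s^2/2}$. If
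$r'=r$, then $\Prob(\sigma_r(G)\le s/\sqrt r)\lesssim s$.
\end{lemma}

\end{document}
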